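# Dynamic Vehicle Routing for Data Gathering over Interfering Channels: The Worst-Case Delay Exponent Is $2-\frac1{2m}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages arrive at random times and places and are gathered by $m$ mobile collectors, which stop in order to receive. If all messages within a fixed range are received at the same rate, the optimal delay is known to grow as $1/(1-\rho)$ with the load $\rho$. We study this system when messages are divisible and each link runs at the Shannon rate of its signal to interference and noise ratio. For every positive $C^2$ channel gain and every bounded traffic density, the system can be stabilized exactly when $\rho<1$, where $\rho$ is defined by a transport problem. We give a policy with delay $O((1-\rho)^{-(2-1/(2m))})$. For every $m$ there is a $C^2$ gain for which no policy has a smaller exponent, even with uniform traffic. For smooth path loss with weak interference, every policy has delay $\Omega((1-\rho)^{-3/2})$. In that setting the order $3/2$ is attained for one collector, for orthogonal channels, for uniform traffic on a torus, and for two collectors with power-law loss on a large region. In a homogeneous network on a torus, the $1/(1-\rho)$ law returns, up to a squared logarithm, if the largest sum rate can be reached with a collector left idle.

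## I. Introduction

A mobile receiver can improve a wireless link by moving toward the sender, at the price of time spent traveling. We ask what this trade costs in delay when the network operates near capacity. In our model a fleet of collectors gathers messages that appear at random in a planar region, as aerial vehicles do over a sensor field. The rate of a link depends on the positions of its two ends and on the other transmissions in progress.

The starting point in vehicle routing is the Dynamic Traveling Repairman Problem (DTRP) of Bertsimas and van Ryzin [3], [4]. There the vehicle must reach each demand, and the optimal delay is $\Theta((1-\rho)^{-2})$. Çelik and Modiano [7], [8] showed that a fixed communication range lowers this to $\Theta((1-\rho)^{-1})$. The analysis in [7] assumes a constant rate within range and no interference between collectors, and it leaves distance-dependent rates and general traffic distributions open. Cachon, Cetin and Yu [6] recently allowed the range $r$ of a single vehicle to shrink with the load. They obtained the order $(1-\rho)^{-1}(1+\min\{1/r,1/(1-\rho)\})$, again with a service time that does not depend on position.

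Position-dependent rates have been studied with other aims. Le Ny et al. [11] considered stability, Kavitha and Altman [10] analyzed a ferry on a given route, and Shen et al. [15] optimized trajectories for interfering links with fixed terminals. To our knowledge, the optimal delay scaling has not been determined for such channels.

Interference changes the nature of the problem. Near capacity, only certain groups of messages can be served together, and each group calls for its own placement of the whole fleet. The fleet therefore acts as one vehicle in a space of dimension $2m$. Moreover, locations must be resolved to within $\sqrt{1-\rho}$. A separate queue for each cell of that size gives only the bound $(1-\rho)^{-2}$, even when travel is instantaneous.

Our main result is that the worst-case delay exponent, over positive $C^2$ gains and bounded densities, is exactly $2-\frac1{2m}$. Thus the exponent is always below that of the DTRP, but the guaranteed advantage vanishes as the fleet grows. The table lists our results on the exponent of $1/(1-\rho)$. All of them assume divisible messages and reception at rest.

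| System | Exponent | Result |
|---|---|---|
| Worst case over $C^2$ gains, with interference | $2-\frac1{2m}$ | Theorems 3, 6 |
| Smooth path loss, weak interference | at least $3/2$ | Theorem 2 |
| Smooth path loss, one collector or orthogonal channels | $3/2$ | Corollary 1 |
| Homogeneous torus, nondegenerate optimum that needs all collectors | $3/2$ | Theorem 4 |
| Homogeneous torus, optimum with an idle collector | $1$ | Theorem 4 |
| Power law, weak interference, $m=2$, large region | $3/2$ | Theorem 5 |
| Power law, weak interference, $m\ge3$ | at most $2-\frac1{2m-2}$ | Theorem 5 |
| A constructed $C^\infty$ gain and density, $m\geq3$ | $2-\frac1{2m-2}$ | Theorem 7 |

For one collector, the exponent $3/2$ can be guessed by putting $r=\sqrt{1-\rho}$ in the formula of [6]. The interfering case needs other tools. Our policy follows a virtual store-and-forward network, an idea of Shah, Walton and Zhong [14]. The new step is to give this network resources at every spatial scale, with more spare capacity at finer scales. The resulting queueing delay is within a squared logarithm of $1/(1-\rho)$. From optimal transport we borrow sparse plans [1], [9] and the dimension argument of [12], [13]. Theorem 7 adapts a construction of Behrend [2].

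Section II sets up the model and Section III treats stability. Section IV proves the lower bound, and Section V constructs the policy. Section VI applies both to interfering collectors.

## II. Model

Messages arrive in a region $\mathcal R$ as a Poisson process of rate $\lambda$. Their locations are independent with a bounded density $f$, and we also write $f$ for the corresponding measure. On the *square*, $\mathcal R=[0,1]^2$ and the collectors move in $[-1,2]^2$. On the *torus*, messages and collectors lie in $\mathbb R^2/\mathbb Z^2$. Results hold in both geometries unless one is specified.

There are $m$ collectors, each with speed at most $v$. As in [7], a collector receives only while at rest. The vector $y=(y_1,\dots,y_m)$ of their positions is a *formation*, and the distance between two formations is $\max_i|y_i-y_i'|$.

A *configuration* $z$ consists of a formation, a possibly empty set $S$ of active collectors, and a sender location $x_i\in\mathcal R$ for each $i\in S$. Link $i\in S$ has rate

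$$
R_i(z)=\log\left(1+\frac{g(x_i,y_i)}{1+\chi\sum_{j\in S\setminus\{i\}}g(x_j,y_i)}\right). \tag{1}
$$

The gain $g$ is positive and $C^2$. The number $\chi\in[0,1]$ measures interference: $\chi=0$ gives orthogonal channels and $\chi=1$ a shared channel. The rates lie between two positive constants $R_{\min}$ and $R_{\max}$. Switching a link off never lowers the other rates.

A *path-loss channel* has $g(x,y)=\gamma(y-x)$, where $\gamma$ is positive, even and $C^\infty$, with a unique maximum at $0$ and a negative definite Hessian there. The standard example is the power law for a collector at altitude $h>0$:

$$
\gamma(u)=P_T\,(h^2+|u|^2)^{-\alpha/2}. \tag{2}
$$

We say that interference is *weak* if $\chi$ is below a sufficiently small positive constant depending on $\gamma$ and $m$.

Each message holds one unit of data. Its pieces may be sent at different times, or concurrently over different links, with each link counted separately in (1). It departs when all of its data has been received. A policy knows the past arrivals and their locations.

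The system starts empty, and $N(t)$ is the number of messages present at time $t$. The delay of a policy is

$$
T=\frac1\lambda\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E N(u)\,du .
$$

The policy is *stable* if $T<\infty$. Let $T^*$ be the infimum of $T$ over all policies.

A *plan* is a finite measure $\pi$ on configurations, recording the time spent in each. Its *output* is the measure

$$
o(\pi)=\int\sum_{i\in S}R_i(z)\,\delta_{x_i}\,d\pi(z).
$$

Let $\Lambda$ be the least mass of a plan with $o(\pi)\ge f$. The minimum exists by compactness. The *load* is $\rho=\lambda\Lambda$, and we put $\varepsilon=1-\rho$.

Asymptotic statements refer to $\rho\uparrow1$ with everything except $\lambda$ fixed. The letters $c$ and $C$ denote positive constants independent of $\rho$.

## III. Stability

### A. Prices

Let $Y$ be a nonempty set of formations, and let $P$ be a function on $Y$ bounded between two fixed positive constants. A function $w:\mathcal R\to[0,\infty)$ is *$P$-feasible* if

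$$
\sum_{i\in S}w(x_i)R_i(z)\le P(y)\qquad\text{whenever }y\in Y .
$$

It is *feasible* if this holds with $P=1$ on all formations.

**Lemma 1.** *Every $P$-feasible function lies below a maximal one. Every maximal one is regular, in the sense that $1/C_1\le w\le C_1$, $w$ is $C_1$-Lipschitz, and $w-C_1|x|^2$ is concave. The constant $C_1$ depends on $Y$ and $P$ only through the bounds on $P$.*

On the torus, concavity refers to the periodic extension of $w$.

*Proof.* The $P$-feasible functions are uniformly bounded, and the supremum of a chain is $P$-feasible. Zorn's lemma gives the first claim.

If $w$ is maximal, every point $x$ is a sender in configurations whose constraints are arbitrarily close to tight. Otherwise $w(x)$ could be raised. Hence

$$
w(x)=\inf\frac{P(y)-\sum_{j\in S\setminus\{i\}}w(x_j)R_j(z)}{R_i(z)}, \tag{3}
$$

where the infimum is over $i$ and configurations with $y\in Y$, $i\in S$ and $x_i=x$. With the rest of $z$ fixed, each quotient is a function of $x$ with uniformly bounded $C^2$ norm. This proves all the properties except the lower bound.

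If $\chi>0$, switching off link $i$ multiplies each other rate by at least $1+c$. Feasibility of the smaller configuration shows that the numerator in (3) is at least $P(y)c/(1+c)$. If $\chi=0$, move sender $i$ to a maximizer of $w$. The other rates do not change, so the numerator is at least $R_{\min}\max w$. Finally, $\max w\ge\inf P/(mR_{\max})$, because some constraints are nearly tight. ∎

A *timetable* is a probability measure $\nu$ on finitely many formations. It *clears* a finite measure $\mu$ in time $t$ if some plan with formation marginal $t\nu$ has output at least $\mu$.

Let $P_w(y)$ be the maximum of $\sum_i w(x_i)R_i(z)$ over configurations with formation $y$. Let $\mathcal W_\nu$ be the set of regular $w$ with $\int P_w\,d\nu\le1$. Here $C_1$ is chosen for the bounds $R_{\min}/(mR_{\max})\le P\le mR_{\max}/R_{\min}$.

**Lemma 2.**

*(a) If $\int w\,d\mu\le t$ for all $w\in\mathcal W_\nu$, then $\nu$ clears $\mu$ in time $t$.*

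*(b) There is a maximal feasible $w$ with $\int w\,df=\Lambda$.*

*Proof.* (a) The signed measures dominated by outputs of plans with marginal $t\nu$ form a convex, weak-$*$ closed set. If $\mu$ is outside this set, separation gives a continuous $w\ge0$ with $\int w\,d\mu>t\int P_w\,d\nu$. Normalize so that $\int P_w\,d\nu=1$. Since

$$
R_{\min}\max w\le P_w\le mR_{\max}\max w,
$$

the function $P_w$ satisfies the stated bounds. A maximal $P_w$-feasible function above $w$ then belongs to $\mathcal W_\nu$ and violates the hypothesis.

(b) Integrating the constraints against an optimal plan gives $\int w\,df\le\Lambda$ for every continuous feasible $w$. The same separation argument, applied to all plans of mass $t<\Lambda$, gives a regular feasible $w$ with $\int w\,df>t$. Let $t\uparrow\Lambda$, take a uniformly convergent subsequence, and raise its limit to a maximal feasible function. ∎

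We call such a $w$ an *optimal price*, and define the *slack* of a configuration by

$$
G(z)=1-\sum_{i\in S}w(x_i)R_i(z)\ge0 .
$$

An optimal plan has $\int G\,d\pi=\Lambda-\int w\,do(\pi)\le0$. It is therefore concentrated on $\{G=0\}$, and its output equals $f$.

### B. Necessary and Sufficient Condition

**Theorem 1.** *A stable policy exists if and only if $\rho<1$. For $1/2\le\rho<1$ we have $T^*\ge c/\varepsilon$.*

*Proof.* Weight the remaining data of each message by the optimal price at its location. The total increases by $w(x)$ at an arrival at $x$, and decreases at rate at most one. It therefore dominates the workload of an M/G/1 queue of load $\rho$. It is also at most $C_1N(t)$. Necessity and the lower bound follow from the Pollaczek–Khinchin formula. Sufficiency is part of Theorem 3. ∎

## IV. Lower Bound on Delay

A stable policy has average slack at most $\varepsilon$. It must spend this allowance both on travel and on inefficient reception. The next lemma turns that restriction into a delay bound.

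**Lemma 3.** *Suppose $G\ge c_0>0$ whenever some collector is inactive. Let $A_1,\dots,A_n\subset\mathcal R$ be disjoint, with $f(A_a)\le p$ and $\sum_af(A_a)=M$. Suppose that, over any set of formations of diameter at most $\ell$, the senders of configurations with $G<\eta$ meet at most $K$ of these sets.*

*There is a $c>0$, depending only on the system, $c_0$ and $K$, such that if $\rho\ge1/2$, $p\le cM$ and $\varepsilon\le cM\min(\eta,\ell)$, then*

$$
T^*\ge c\,\frac{M^2\ell}{p\,\varepsilon}. \tag{4}
$$

The proof needs only that $w$ is bounded and nonnegative, that $\int w\,df=\Lambda$, and that $G\ge0$ and the other hypotheses hold for senders in a set of full probability.

*Proof.* Fix a stable policy. Along some sequence $t\to\infty$, the mean $\mathbb EN(t)$ is bounded. Below, $O(1)$ means bounded along this sequence. The weighted data arriving by time $t$ has mean $\rho t$, so

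$$
\mathbb E\int_0^tG\,du\le\varepsilon t+O(1). \tag{5}
$$

Thus the expected data received with slack at least $\eta$ is at most $mR_{\max}\varepsilon t/\eta+O(1)$. A moving collector is inactive, so the expected length of the path of formations is at most $v\varepsilon t/c_0+O(1)$.

Divide time into windows of length $\tau=c_1M\ell/(p\varepsilon)$, where $c_1=c_0/(32Kv)$. Call $(a,k)$ *touched* if data from $A_a$ is received with slack below $\eta$ during window $k$. Cutting the path in each window into pieces of length at most $\ell$ shows that the expected number of touched pairs is at most

$$
K\left(\frac t\tau+\frac{v\varepsilon t}{c_0\ell}\right)+O(1). \tag{6}
$$

Call a message *prompt* if it departs by time $t$ and within time $\tau$ of its arrival. Let $N_{a,k}$ count the arrivals in $A_a$ during windows $k-1$ and $k$. It bounds the data of prompt messages received from $A_a$ in window $k$, and it is Poisson with mean at most $q=2\lambda\tau p$. We have

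$$
N_{a,k}\le2q+(N_{a,k}-2q)^+,\qquad
\mathbb E(N_{a,k}-2q)^+\le\frac{\operatorname{Var}N_{a,k}}{4q}.
$$

Sum the term $2q$ over touched pairs and the excess term over all pairs. This requires no independence between the route and the arrivals. The expected number of prompt messages in $\bigcup_aA_a$ is then at most

$$
\lambda Mt\left(\frac{mR_{\max}\varepsilon}{\lambda M\eta}+\frac{4Kp}{M}+\frac18+\frac{\varepsilon}{4\lambda c_1M\ell}\right)+O(1).
$$

For small $c$, the bracket is at most $1/2$. In expectation, at least $\lambda Mt/2-O(1)$ messages therefore depart by time $t$ after staying longer than $\tau$. Hence $T\ge M\tau/2$. ∎

We now verify the hypotheses for path loss. Put $R_0=\log(1+\gamma(0))$, $\kappa=\gamma(0)/(1+\gamma(0))$ and $w_0=1/(mR_0)$.

**Lemma 4.** *For a path-loss channel with weak interference, the following hold with constants independent of $\chi$.*

*(a) With all links active and senders $x=(x_1,\dots,x_m)$, the rate $R_i$ has a unique maximizer $y_i=\xi_i(x)$, and $\xi(x)=x+O(\chi)$ in $C^1$. The maximum value satisfies*

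$$
\bar R_i(x)=R_0-\chi\kappa\sum_{j\ne i}\gamma(x_i-x_j)+O(\chi^2)\quad\text{in }C^2. \tag{7}
$$

*(b) An optimal price equals $w_0+O(\chi)$ and has Lipschitz constant $O(\chi)$.*

*(c) If a collector is inactive, then $G\ge1/(2m)$. Otherwise $G\ge c|y-\xi(x)|^2$.*

*Proof.* At $\chi=0$, the maximum at $y_i=x_i$ is unique, interior and nondegenerate. Compactness and the implicit function theorem give a smooth maximizer for small $\chi$, with $R_i\le\bar R_i-c|y_i-\xi_i|^2$. Differentiating the maximum value in $\chi$ gives (7).

Placing all senders at one point shows that $w\le w_0+C\chi$. Every rate is at most $R_0$, so the first part of (c) follows. Consequently only configurations with $m$ active links matter in (3), and

$$
w(x_1)=\inf_{x_2,\dots,x_m}\frac{1-\sum_{j\ge2}w(x_j)\bar R_j(x)}{\bar R_1(x)} .
$$

This and (7) give (b). Finally, $G\ge\sum_iw(x_i)(\bar R_i-R_i)$, which completes (c). ∎

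**Theorem 2.** *For every path-loss channel with weak interference, every $m$ and every bounded density, $T^*=\Omega(\varepsilon^{-3/2})$.*

*Proof.* Let the sets $A_a$ be the squares of a grid of mesh $\delta$, where $\delta^2$ is within a constant factor of a large multiple of $\varepsilon$. Suppose two configurations have slack below $\delta^2$ and formations within distance $\delta$. By Lemma 4(c), all their links are active and $|\xi(x)-\xi(x')|\le C\delta$. By Lemma 4(a), $|x-x'|\le C\delta$.

Lemma 3 now applies with $\eta=\delta^2$, $\ell=\delta$, $M=1$, $p=\|f\|_\infty\delta^2$ and $K$ independent of $\delta$. It gives $T^*\ge c/(\delta\varepsilon)$. ∎

## V. Collector Policies

Say that the system has *formation dimension at most $d$*, where $2\le d\le2m$, if the formations of some optimal plan lie in a set that can be covered by $Cr^{-d}$ balls of radius $r$ for every $r\in(0,1]$. This always holds with $d=2m$.

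**Theorem 3.** *For every positive $C^2$ gain, every bounded density and every $\rho<1$, there is a stable policy in which the fleet repeats a fixed route with fixed stopping times. If the formation dimension is at most $d$ and $\rho\ge1/2$, its delay satisfies*

$$
T\le C\left(\frac{\log^2(2/\varepsilon)}{\varepsilon}+\frac1{v\,\varepsilon^{2-1/d}}\right), \tag{8}
$$

*with $C$ independent of $v$. In particular, $T^*=O(\varepsilon^{-(2-1/(2m))})$.*

We first expand prices over spatial scales. The expansion is used both to choose the route and to decide which data is delivered on each trip.

### A. A Positive Expansion of Prices

Let $\varphi_{k,a}$ be the bilinear hat functions at the nodes $a$ of the grid of mesh $2^{-k}$ on $\mathcal R$. At each level $k$ they are nonnegative and sum to one. For a regular $w$, put

$$
I_kw=\sum_aw(a)\varphi_{k,a},\qquad w_k=I_kw-2C_14^{-k}.
$$

**Lemma 5.** *There is a $k_0$ such that, uniformly over regular $w$ and $k\ge k_0$,*

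$$
0\le w_k\le w,\qquad \sup(w-w_k)\le C2^{-k},\qquad \int(w-w_k)\,df\le C4^{-k}.
$$

*Each of the functions $u_{k_0}=w_{k_0}$ and $u_k=w_k-w_{k-1}$, $k>k_0$, is a nonnegative combination of the hats of its level.*

*Proof.* The value $I_kw(x)$ is the mean of $w$ at a random corner of the cell containing $x$, and that corner has mean $x$. Jensen's inequality for $w-C_1|x|^2$ gives $I_kw\le w+C_14^{-k}$. Hence $w_k\le w$. The lower bound on $w$ gives $w_k\ge0$ for large $k_0$, and the Lipschitz bound gives the uniform estimate.

For $k>k_0$, the function $u_k$ is bilinear on each cell of level $k$. Its value at a node is

$$
w-I_{k-1}w+6C_14^{-k}\ge0 .
$$

These values are its coefficients in the hat basis.

On each segment crossing $\mathcal R$ parallel to an axis, the derivative of $w$ is bounded and differs from a monotone function by a linear one. Its total variation is therefore bounded, and the trapezoid rule on that segment has error $O(4^{-k})$. Applying this in each coordinate gives $\int(w-w_k)\,dx=O(4^{-k})$. The integrand is nonnegative and $f$ is bounded, so the same estimate holds against $f$. ∎

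### B. The Route

The reduction to few stops below uses Carathéodory's theorem with moment constraints, as in [1]; see also [9].

**Lemma 6.** *For each $\delta=2^{-k}$ with $k\ge k_0$, there is a timetable $\nu$ with $O(\delta^{-2})$ formations such that*

$$
\int w\,df\le\Lambda+C\delta^2\qquad\text{for all }w\in\mathcal W_\nu. \tag{9}
$$

*If the formation dimension is at most $d$, these formations can be chosen on a closed route of length $O(\delta^{-2+2/d})$.*

*Proof.* Take an optimal plan as in the definition of $d$. Round each formation randomly to a corner of its cube in the $\delta$-grid, preserving its mean and leaving the senders fixed. The rates are $C^2$ and bounded below, so each expected rate is at least $1-C\delta^2$ times its old value. The resulting plan $\pi'$ has mass $\Lambda$ and output at least $(1-C\delta^2)f$.

By Carathéodory's theorem there is a plan $\pi''$ on $O(\delta^{-2})$ configurations, with formations among the rounded ones, that has the same mass and the same output integral against every $\varphi_{k,a}$. Write its formation marginal as $\Lambda\nu$. For $w\in\mathcal W_\nu$, Lemma 5 gives

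$$
\Lambda\ge\int w\,do(\pi'')\ge\int w_k\,do(\pi'')=\int w_k\,do(\pi')\ge\int w\,df-C\delta^2 .
$$

For $r\ge\delta$, the formations of $\nu$ meet $O(r^{-d})$ dyadic cubes of side $r$. Choose a representative in each nonempty cube. Join it to the representative of its parent, down to side $r\asymp\delta^{2/d}$, and join each formation to the representative of its smallest cube. This connected graph has length

$$
O(r^{1-d}+\delta^{-2}r)=O(\delta^{-2+2/d}).
$$

Traversing each edge twice gives the route. ∎

### C. A Multiscale Virtual Network

We use the following result on the store-and-forward allocation [5], [16], in the form given in [14, Section 4].

> Unit-size jobs of finitely many classes $b$ arrive as independent Poisson processes of rates $\lambda_b$. The service rates $\sigma_b$ must satisfy $\sum_bB_{jb}\sigma_b\le C_j$ for finitely many resources $j$, where $B_{jb}\ge0$ and every class uses some resource. Suppose that $\rho_j=\sum_bB_{jb}\lambda_b/C_j<1$ for all $j$. Then the store-and-forward allocation, which depends only on the current numbers of jobs, satisfies these constraints and is positive recurrent. Its long-run mean number of jobs is $\sum_j\rho_j/(1-\rho_j)$.

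Fix a small $\theta>0$ and put $J=\lceil\log_2(1/\theta)\rceil$. A copy of each arriving message enters a virtual network, whose classes are the level-$J$ squares of positive probability.

There is one resource for every hat $\varphi_{k,a}$ with $k_0\le k\le J$ and $\int\varphi_{k,a}\,df>0$. The coefficient of class $b$ is the $f$-average of the hat over $b$. The capacity of the resource is

$$
(1+\theta_k)\,\lambda\int\varphi_{k,a}\,df,\qquad \theta_k=\frac{\theta\,4^k}{J}. \tag{10}
$$

**Lemma 7.** *The mean number of messages in the virtual network is $O(J^2/\theta)$. Let $\mu$ be the data it serves in any interval of length $\tau$, viewed as a measure on the message locations. Then, on every sample path and for every regular $w$,*

$$
\int w\,d\mu\le\lambda\tau\left(\int w\,df+C\theta\right). \tag{11}
$$

*Proof.* A resource of level $k$ has load $1/(1+\theta_k)$ and contributes $1/\theta_k$ to the mean. There are at most $4^{k+1}$ such resources. Each level thus contributes at most $4J/\theta$.

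Let $\bar\mu$ be obtained by spreading the mass of $\mu$ in each class in proportion to $f$. The resource constraints say that

$$
\int\varphi_{k,a}\,d\bar\mu\le(1+\theta_k)\lambda\tau\int\varphi_{k,a}\,df .
$$

Summing at level $k_0$ bounds the total mass by $C\lambda\tau$. By Lemma 5, the same inequality holds with $u_k$ in place of $\varphi_{k,a}$, and $\int u_k\,df\le C4^{-k}$. Therefore

$$
\int w_J\,d\bar\mu\le\lambda\tau\left(\int w_J\,df+C\sum_{k=k_0}^J\theta_k4^{-k}\right)\le\lambda\tau\left(\int w\,df+C\theta\right).
$$

Replacing $w_J$ by $w$, and then $\bar\mu$ by $\mu$, changes the left side by at most $C2^{-J}\lambda\tau\le C\theta\lambda\tau$. ∎

### D. The Frame Policy

*Proof of Theorem 3.* Choose $\delta^2$ and $\theta$ of order $\varepsilon$, with sufficiently small constants. Let $\nu$ be the timetable of Lemma 6, and let $L=C\varepsilon^{-1+1/d}$ bound the length of its route. Divide time into frames of length $\tau=2L/(v\varepsilon)$.

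In each frame the fleet travels the route once, using time at most $\varepsilon\tau/2$. It divides a further time $(1-\varepsilon/2)\tau$ among the stops according to $\nu$. Its task is to deliver the data $\mu$ that the virtual network served in the preceding frame. By (9) and (11),

$$
\int w\,d\mu\le\tau(\rho+C\delta^2+C\theta)\le(1-\varepsilon/2)\tau
\qquad\text{for all }w\in\mathcal W_\nu .
$$

Lemma 2(a) provides a plan that completes this task.

To execute the plan, switch off all senders outside the finite support of $\mu$. Finitely many configurations remain. Also switch off each sender once its share has been delivered. Neither change lowers any other rate.

Every message thus departs at most $2\tau$ after its virtual copy, so

$$
T\le\frac{CJ^2}{\lambda\theta}+2\tau. \tag{12}
$$

This is finite for all $\rho<1$, and it gives (8) for $\rho\ge1/2$. ∎

**Corollary 1.** *For a path-loss channel with $m=1$ or $\chi=0$, and any bounded density, $T^*=\Theta(\varepsilon^{-3/2})$.*

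*Proof.* Put all senders and collectors at a common point with distribution $f$. Every link then has the largest possible rate $R_0$, so this gives an optimal plan with $d=2$. Apply Theorems 2 and 3. ∎

## VI. Multiple Collectors

### A. Homogeneous Networks

**Theorem 4.** *Consider uniform traffic on the torus, a translation-invariant positive $C^2$ gain, and any $\chi\in[0,1]$. Let $R^*$ be the largest sum rate of a configuration.*

*(a) We always have $T^*=O(\varepsilon^{-3/2})$. Hence $T^*=\Theta(\varepsilon^{-3/2})$ for path loss with weak interference.*

*(b) Suppose that $R^*$ is attained only with all $m$ links active. Suppose also that, at every maximizer, the kernel of the Hessian of the sum rate consists only of common translations. Then $T^*=\Theta(\varepsilon^{-3/2})$.*

*(c) If $R^*$ is attained with fewer than $m$ active links, then $T^*=\Omega(1/\varepsilon)$ and $T^*=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.*

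*Proof.* The constant price $1/R^*$ is feasible. A uniformly random translate of a maximizing configuration has output $R^*f$. Thus $\Lambda=1/R^*$, the constant price is optimal, and $d=2$. This proves (a).

In case (b), compactness gives $G\ge c_0$ when a collector is inactive. The maximizers form finitely many translation orbits, and otherwise $G$ is at least a constant times the squared distance to these orbits. If $G<\delta^2$, knowing the formation to within $\delta$ therefore confines the senders to a bounded number of disks of radius $C\delta$. Apply Lemma 3 as in Theorem 2.

For (c), let $(x^*,y^*)$ be a maximizer with $k<m$ links. The system with $k$ collectors has the same $\Lambda$, and we construct a timetable for it. Let $t_1,\dots,t_n$, with $n=\delta^{-2}$, be a cycle through neighboring nodes of the $\delta$-grid. Pass from $y^*+t_j$ to $y^*+t_{j+1}$ by changing one entry at a time. This gives a cyclic list of $nk$ formations. Let $\nu$ be uniform on the list.

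At the $k$ formations belonging to step $j$, use senders $x^*+u$, where $u$ is uniform on the $\delta$-square centered at $t_j$. The position $y_i$ affects only $R_i$, so $y_i^*+u$ maximizes that rate. A displacement of order $\delta$ costs only $O(\delta^2)$. The output per unit time is therefore at least $(R^*-C\delta^2)f$, which implies (9).

Hold each formation for time $1/v$. During that time, a spare collector travels to the one new position in the next formation. It then takes over, and the collector it replaces becomes the spare. No reception time is lost. The frame policy now works with $\tau=nk/v=O(1/\varepsilon)$, and (12) gives the upper bound. Theorem 1 gives the lower bound. ∎

Case (c) occurs, for example, when $m\ge2$, $\chi=1$ and the gain is multiplied by a large constant. The rate of a single link then grows without bound, while the rates of simultaneous links stay bounded.

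### B. Power-Law Loss with General Traffic

**Theorem 5.** *Consider the power law (2) on the square, a bounded density, and weak interference.*

*(a) If $m=2$ and $h$ is below a positive constant depending only on $\alpha$ and $\|f\|_\infty$, then $T^*=\Theta(\varepsilon^{-3/2})$.*

*(b) If $m\ge3$, then $T^*=\Omega(\varepsilon^{-3/2})$ and $T^*=O(\varepsilon^{-(2-1/(2m-2))})$.*

The condition in (a) says that the region is large compared with the altitude. Appendix A proves both parts by showing that the formation dimension is at most $2m-2$.

### C. The General Exponent Cannot Be Improved

**Theorem 6.** *Let $m\ge2$ and $0<\chi\le1$, and let traffic be uniform on the square. There is a positive $C^2$ gain for which*

$$
T^*=\Omega\left(\frac{\varepsilon^{-(2-1/(2m))}}{\log^{16}(1/\varepsilon)}\right).
$$

Together with Theorem 3, and Corollary 1 for $m=1$, this determines the worst-case exponent for every $m$.

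*Proof.* We construct groups of small disks whose messages can be served at the best rate only together. The formations serving different groups are spread through all $2m$ dimensions.

*The groups.* Fix sites $p_i=((i-\frac12)/m,\frac12)$ for $1\le i\le m$. Choose disjoint squares $Q_l$, $l\ge1$, of side $h_l=cl^{-2}$, all within distance $1/(8m)$ of the origin.

Divide $Q_l$ into a $2^l\times2^l$ array, and repeat this inside every part, for $m$ rounds in total. The $n_l=2^{2ml}$ final cells are labeled by words $a=(a_1,\dots,a_m)$, where $a_j$ is the part chosen in round $j$. Let $z_i^a$ be the center of the cell of $p_i+Q_l$ labeled by the cyclic shift $(a_i,\dots,a_m,a_1,\dots,a_{i-1})$.

For each $i$, different words give different cells. Moreover, the first-round squares containing $z_1^a,\dots,z_m^a$ together determine $a$.

Put $\delta_l=h_l2^{-ml}/8$ and $\eta_l=\delta_l^2/l^2$. Let $D_i^a(s)$ be the disk of radius $s\delta_l$ about $z_i^a$. All the disks $D_i^a(3)$, over all levels, are disjoint.

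*The gain.* Take translated and rescaled smooth bumps with values in $[0,1]$. The bump $\phi_i^a$ equals one on $D_i^a(1)$ and is supported in $D_i^a(2)$. The bump $\tilde\phi_i^a$ equals one on $D_i^a(2)$ and is supported in $D_i^a(3)$. Define

$$
b(x,y)=\sum_l\eta_l\sum_a\Big(\sum_i\phi_i^a(x)\Big)\Big(1-\sum_j\tilde\phi_j^a(y)\Big).
$$

Level $l$ has $C^2$ norm $O(l^{-2})$. Thus $b$ is $C^2$, and $0\le b\le1/2$.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals $1-|u|^2$ near $0$, is below one except at $0$, and vanishes for $|u|\ge1/(4m)$. Set

$$
g(x,y)=1+\psi(x-y)+(1-\psi(x-y))\,b(x,y).
$$

Then

$$
g-1\ge\max(\psi,b),\qquad 2-g\ge(1-\psi)/2. \tag{13}
$$

*The capacity.* With $k$ active links, each rate is at most

$$
\hat R_k=\log(1+2/D_k),\qquad D_k=1+\chi(k-1).
$$

The quantity $k\hat R_k$ is strictly increasing in $k$. This follows by differentiation, using $\chi k\le D_k$ and $\log(1+2/D_k)>2/(D_k+2)$. Hence $w=1/(m\hat R_m)$ is feasible, and its slack is bounded below when a collector is inactive.

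All traffic can be served at rate $\hat R_m$ on $m$ links with $y_i=x_i$. For the disks $D_i^a(2)$, use senders $x_i=z_i^a+u$ with a common uniform offset $u$. All cross gains are then one.

The complement of these disks has area at least $1/2$, and $b(x,\cdot)=0$ on it. There, group senders whose first coordinates are at the quantiles $t,t+1/m,\dots,t+(m-1)/m$, with $t$ uniform on $[0,1/m]$. Draw their second coordinates from the conditional distributions. These senders are at least $1/(2m)$ apart, so again all cross gains are one. Therefore $\Lambda=1/(m\hat R_m)$, and $w$ is optimal.

*The delay.* Let $l$ be large. Suppose a configuration has $G<c\eta_l$ and has a sender, say $x_1$, in a level-$l$ disk $D_1^a(1)$. For small $c$, all links are active, all direct gains exceed $2-\eta_l$, and all cross gains are below $1+\eta_l$.

By (13), $|x_i-y_i|\le C\delta_l$ for all $i$, and $\psi(x_j-y_i)<\eta_l$ for $j\ne i$. The collectors are thus separated by a distance independent of $l$. Also $b(x_1,y_j)<\eta_l$ for $j\ne1$, so each such $y_j$ lies in one of the disks $D_i^a(3)$. It follows that $y$ is within $C\delta_l$ of a permutation of $(z_1^a,\dots,z_m^a)$.

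A set of formations of diameter $\ell=h_l2^{-l}$ is therefore compatible with only a bounded number of words $a$. Apply Lemma 3 to the disks $D_1^a(1)$, with $M\asymp l^{-4}$, $p=M/n_l$ and $\eta=c\eta_l$. Choose the largest $l$ for which its condition on $\varepsilon$ holds. Then $n_l\asymp l^{-10}/\varepsilon$ and $l=O(\log(1/\varepsilon))$, and (4) gives

$$
T^*\ge\frac{cMn_l\ell}{\varepsilon}\ge\frac{c\,l^{-6}\,n_l^{1-1/(2m)}}{\varepsilon}\ge c\,l^{-16}\varepsilon^{-(2-1/(2m))}. \qquad∎
$$

The gain in this proof has structure at every scale. Exponents approaching two also occur for infinitely smooth gains, if the fine structure is placed in the traffic.

**Theorem 7.** *Let $m\ge3$ and $0<\chi\le1$. There are a positive $C^\infty$ gain and a bounded density on the square such that, for small $\varepsilon$,*

$$
e^{-C\sqrt{\log(1/\varepsilon)}}\;\varepsilon^{-(2-1/(2m-2))}\le T^*\le C\,\varepsilon^{-(2-1/(2m-2))}.
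$$

The proof is in Appendix B.

## VII. Conclusion

We studied mobile data gathering with Shannon rates, divisible messages and reception at rest. Smooth path loss with weak interference rules out the $1/(1-\rho)$ scaling of the fixed-range model, and gives the exponent $3/2$ in the cases identified above. Over all positive $C^2$ gains and bounded densities, the worst-case exponent for $m$ interfering collectors is $2-\frac1{2m}$. By (8), any excess of the exponent over one is caused by travel.

The gains in Theorems 6 and 7 are constructed examples. For the power law on the square with $m\ge3$ and weak but nonzero interference, we have only located the exponent between $3/2$ and $2-\frac1{2m-2}$. Its exact value, the leading constants, and the need for the logarithms in (8) remain open.

## Appendix A - Proof of Theorem 5

By Corollary 1 we may assume $\chi>0$. Let $w$ be an optimal price, and put

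$$
H(x)=\sum_iw(x_i)\bar R_i(x)\le1,\qquad \Gamma=\{H=1\}.
$$

The formations of an optimal plan lie in $\xi(\Gamma)$. By Theorems 2 and 3, it suffices to cover $\Gamma$ by finitely many Lipschitz graphs of dimension $2m-2$. We adapt the argument of [12] and [13, Theorem 2.3] to prices that multiply the rates.

*An exchange inequality.* For $x,x'\in\mathcal R^m$, put $\Delta=x'-x$. Let $\tilde x,\tilde x'$ be obtained by exchanging their $i$th entries, and write

$$
\mathcal D_iF=F(x)+F(x')-F(\tilde x)-F(\tilde x').
$$

With $E(x)=\sum_{i\ne j}\gamma(x_i-x_j)$, Lemma 4 gives

$$
H=R_0\sum_jw(x_j)-\chi\kappa w_0E+\sum_j(w(x_j)-w_0)(\bar R_j-R_0)+O_{C^2}(\chi^2).
$$

The first term has zero exchange difference. In each product of the last sum, the first factor depends on one entry and is $O(\chi)$ in Lipschitz norm. The second factor is $O(\chi)$ in $C^2$. The exchange difference of the product is therefore $O(\chi^2|\Delta|^2)$.

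If $x,x'\in\Gamma$, then $\mathcal D_iH\ge0$. Hence

$$
\mathcal D_iE\le C\chi|\Delta|^2. \tag{14}
$$

Summing over $i$ and using Taylor's theorem gives

$$
q_x(\Delta):=\sum_{i\ne j}\Delta_i^{\mathsf T}\nabla^2\gamma(x_i-x_j)\Delta_j\ge-C(\chi+|\Delta|)|\Delta|^2. \tag{15}
$$

*Two negative directions.* The matrix $\nabla^2\gamma(u)$ is singular only when $|u|=r_1:=h/\sqrt{\alpha+1}$. If some pair $i,j$ is not at that distance, the restriction of $q_x$ to $(\Delta_i,\Delta_j)$ has signature $(2,2)$. For $m\ge4$ such a pair always exists, since four points in the plane cannot all be at the same positive distance.

For $m=3$, the remaining case is an equilateral triangle of side $r_1$. There

$$
q_x(\Delta)=-c\sum_{i<j}(n_{ij}\cdot\Delta_i)(n_{ij}\cdot\Delta_j),
$$

where $n_{ij}$ is a unit normal to side $ij$. The six linear forms are independent, so $q_x$ has three negative eigenvalues. By compactness, for $m\ge3$ it always has two eigenvalues at most $-c$.

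For $m=2$, we show that $|x_1-x_2|>2r_1$ on $\Gamma$, which gives the same conclusion there. Write $\gamma$ as a function of distance, and choose $r_2$ with $\gamma(r_2)=\gamma(2r_1)/3$. Both radii are proportional to $h$. For small $h$, every disk of radius $2r_1+r_2$ thus has probability at most $1/3$.

Suppose $x\in\Gamma$ and $|x_1-x_2|\le2r_1$, and consider this disk centered at $x_1$. If every pair in $\Gamma$ had a sender in it, the output of an optimal plan would give it mass at least $1/2-O(\chi)$. That output is $f$, so some $x'\in\Gamma$ has both senders outside the disk. But then

$$
\mathcal D_1E\ge2\big(\gamma(2r_1)-2\gamma(r_2)\big)=\tfrac23\gamma(2r_1),
$$

which contradicts (14) for small $\chi$.

*The covering.* Fix $x\in\Gamma$. Split $\Delta$ into its component $\Delta_-$ along two such negative eigenvectors and its orthogonal component $\Delta_+$. Then

$$
q_x(\Delta)\le-c|\Delta_-|^2+C|\Delta_+|^2 .
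$$

For small $\chi$, (15) and continuity give $q_x(\Delta)\ge-\frac c2|\Delta|^2$ for the difference of any two points of $\Gamma$ near $x$. Thus $|\Delta_-|\le C|\Delta_+|$, and $\Gamma$ is locally contained in a Lipschitz graph of dimension $2m-2$. Compactness of $\Gamma$ completes the proof. ∎

## Appendix B - Proof of Theorem 7

We use $p_i$, $\psi$, $D_m$ and $\hat R_m$ from the proof of Theorem 6, and define the slack using $w=1/(m\hat R_m)$. The gain will reproduce the transport cost $|x_1+\dots+x_m|^2$; compare [13, Example 3.2].

### The gain

For $x$ near $p_j$ and $y$ near $p_i$, write $\hat x=x-p_j$ and $\hat y=y-p_i$. Fix a small $r>0$. Let $\zeta$ be

$$
\frac{\hat x\cdot\hat y}{m+|\hat y|^2}
$$

multiplied by a smooth cutoff that equals one when $|\hat x|,|\hat y|\le r$ and vanishes when either exceeds $2r$.

Start from $g_0=1+\psi(x-y)$. Replace it by $g_0(1-\zeta)$ when $i=j$, and by $g_0+D_m\zeta/\chi$ when $i\ne j$. For small $r$, the resulting $g$ is positive and smooth.

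Suppose all links are active, with both ends of link $i$ within $r$ of $p_i$. Put $u_i=y_i-x_i$ and $s=\sum_i\hat x_i$. Direct substitution shows that the fraction in (1) equals

$$
\frac{2-|u_i|^2}{D_m}\left(1+\frac{\hat y_i\cdot s}{m+\hat y_i\cdot u_i}\right)^{-1}.
$$

Expand the rates and use $\sum_i\hat y_i=s+\sum_iu_i$. This gives

$$
m\hat R_m-\sum_iR_i=\frac2{D_m+2}\left(\frac12\sum_i|u_i|^2+\frac{|s|^2}m+\frac1m\sum_iu_i\cdot s\right)+O(r^2)\Big(|s|^2+\sum_i|u_i|^2\Big).
$$

Since $|u_i\cdot s|/m\le|u_i|^2/3+3|s|^2/(4m^2)$, for small $r$ we obtain

$$
G\asymp|s|^2+\sum_i|u_i|^2. \tag{16}
$$

All traffic will lie within a much smaller distance $r'$ of the sites. Consider a configuration with such senders that is not of the above form, even after relabeling. It has an inactive collector, a link longer than $r/2$, or two senders at one site. Under $g_0$ its slack is at least a positive constant depending on $r$ but not on $r'$. For these senders $|g-g_0|\le Cr'$. We can therefore fix $r'$ so that all such configurations have $G\ge c_0>0$ under $g$.

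### Separated zero-sum groups

The next lemma combines the digit and quadratic form construction of [2] with a separation property.

**Lemma 8.** *For each $l\ge1$, put $Z_l=(10m2^l)^{(m-1)l}$. There is a family of at least $Z_le^{-Cl}$ vectors $z^a\in\mathbb Z^m\cap[-Z_l,Z_l]^m$ with the following properties.*

*(a) $\sum_iz_i^{a_i}=0$ if and only if $a_1=\dots=a_m$.*

*(b) Distinct vectors differ in every entry, and by at least $\frac12Z_l^{1-1/(m-1)}$ in some entry.*

*Proof.* Put $k=m-1$ and $\beta=10m2^l$. Consider vectors $a\in\{0,\dots,2^l-1\}^{kl}$, divided into $k$ blocks of length $l$. Let $U_1=I$. For $2\le i\le k$, let

$$
U_i=2I+(E_{1i}+E_{i1})\otimes I_l,
$$

where $E_{ij}$ are the $k\times k$ matrix units. These matrices are symmetric and positive definite. Put $U_m=-\sum_{i<m}U_i$, and define

$$
z_i^a=\sum_{t=1}^{kl}(U_ia)_t\,\beta^{kl-t}.
$$

All digits that occur below have absolute value less than $\beta/3$. In particular $|z_i^a|\le Z_l$. If the first nonzero digit is in place $t$, the represented integer has absolute value at least $\beta^{kl-t}/2$.

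Each of the $k$ forms $a^{\mathsf T}U_ia$, $i<m$, takes at most $3kl4^l+1$ values. Keep a largest class of vectors on which all these forms are constant. Its size is at least $2^{kl^2}/(3kl4^l+1)^k\ge Z_le^{-Cl}$.

If $\sum_iz_i^{a_i}=0$, the digit bound gives $\sum_{i<m}U_i(a_i-a_m)=0$. Because the forms are constant on the class,

$$
\sum_{i<m}(a_i-a_m)^{\mathsf T}U_i(a_i-a_m)=-2a_m^{\mathsf T}\sum_{i<m}U_i(a_i-a_m)=0 .
$$

Positive definiteness forces all the $a_i$ to be equal. The converse follows from $\sum_iU_i=0$.

Each $U_i$ is invertible, so distinct vectors differ in every entry. The first blocks of $U_1a,\dots,U_ka$ determine $a$. For $a\ne a'$, some $U_i(a-a')$ therefore has a nonzero digit among its first $l$ places. This proves (b). ∎

### The traffic and the delay

Taking the Cartesian square of this family gives $n_l=Z_l^2e^{O(l)}$ tuples $z^a\in(\mathbb Z^2)^m$ with the same two properties. Put

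$$
t_l=r'(4m)^{-l},\qquad \sigma_l=\frac{t_l}{100mZ_l}.
$$

Let $\omega_i=1$ for $i<m$, let $\omega_m=-(m-1)$, and let $e_1=(1,0)$. Consider the sender tuples

$$
\hat x_i=\omega_i(t_le_1+u)+\sigma_lz_i^a,\qquad |u|\le\frac{\sigma_l}{8m}. \tag{17}
$$

Choose $(l,a,u)$ according to the normalized product of counting and Lebesgue measure, and choose $i$ uniformly. Let $f$ be the law of $x_i$. The disks traced out in (17) are disjoint, so $f$ has a bounded density.

Every tuple (17) has $s=0$. Serving it with $y_i=x_i$ gives zero slack by (16). This plan is therefore optimal, and $\Lambda=1/(m\hat R_m)$. Its formations lie in an affine space of dimension $2m-2$, so Theorem 3 gives the upper bound.

For the lower bound, let the sets $A_a$ be the level-$l$ disks at site $p_m$, with $l$ large. Suppose a configuration has a sender in $A_a$ and has $G<c\sigma_l^2$. After relabeling, (16) gives $|s|<\sigma_l/2$ and $|y_i-x_i|\le\sigma_l$.

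A sender of level $j$ at site $i$ satisfies $|\hat x_i-\omega_it_je_1|\le t_j/(50m)$. If some sender had level below $l$, the first coordinate of $s$ would exceed $t_l$. If none had level below $l$ and one had level above $l$, that coordinate would be below $-t_l/2$. Thus all senders have level $l$.

Their offsets contribute at most $\sigma_l/4$ to $|s|$. Their integer vectors must therefore sum to zero, and Lemma 8(a) shows that all of them belong to group $a$. The formation is within $2\sigma_l$ of a permutation of the centers of that group.

By Lemma 8(b), Lemma 3 applies with bounded $K$ and

$$
\ell=\tfrac14\sigma_lZ_l^{1-1/(m-1)},\qquad \eta=c\sigma_l^2,\qquad M\asymp n_l\sigma_l^2=e^{-O(l)},\qquad p=M/n_l .
$$

Choose the largest $l$ for which its condition on $\varepsilon$ holds. Since $\log Z_l\asymp l^2$ and $Z_{l+1}/Z_l=e^{O(l)}$, we have $l=O(\sqrt{\log(1/\varepsilon)})$ and $Z_l^2=\varepsilon^{-1}e^{O(l)}$. Hence

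$$
T^*\ge\frac{cMn_l\ell}{\varepsilon}\ge\frac{e^{-Cl}Z_l^{2-1/(m-1)}}{\varepsilon}\ge e^{-C\sqrt{\log(1/\varepsilon)}}\,\varepsilon^{-(2-1/(2m-2))}. \qquad∎
$$
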